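# The Price of Proving Loss Bounds by Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss of the Weighted Average Algorithm is at most the average loss of any distribution on the experts, plus a multiple of its relative entropy to the initial weights. We ask how much of on-line regression follows from this one inequality when the experts see the instances but never the outcomes. We assume a smooth exp-concave loss on $[0,1]$, a known number $\ell$ of trials, and comparators bounded away from 0 and 1. Then any algorithm with additional loss at most $R$ can be converted into a pool of such experts, typically a very large one, for which the inequality gives $O(R\ln\ell+1)$. If the instances are known in advance, the minimax bound is recovered up to constants. In general the logarithm is needed: for the square loss we construct classes with minimax additional loss $O(R)$ on which the inequality gives $\Omega(R\ln\ell)$ for every pool. The same classes show that the majorizing measure bound for sequential Rademacher complexity can be too large by a factor of order $\ln\ell$.

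## 1 Introduction

An on-line learner sees an instance $x_t$, makes a prediction $\widehat y_t$, and is then charged $L(y_t,\widehat y_t)$ for the outcome $y_t$. A *relative loss bound* compares its total loss on an arbitrary sequence $S$ of $\ell$ trials with that of the best predictor in a comparison class $\mathcal F$.

Kivinen and Warmuth [KW99] gave a particularly simple way of obtaining such bounds. Their Weighted Average Algorithm (WAA) starts from a distribution $\pi$ on experts, reweights it by Vovk's loss update [Vov90], and predicts with the mean. For a suitable constant $c$ and every distribution $u$ on the experts,

$$\mathrm{Loss}_{\rm WAA}(S)\le \mathrm{Loss}^{\rm avg}_u(S)+c\,d_{\rm re}(u,\pi). \tag{1}$$

Many later algorithms have turned out to be exponential weights in disguise [HEK18]. This suggests asking whether (1) is a complete method. If some algorithm achieves a relative loss bound, does that bound follow from (1) for some pool of experts?

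The question is empty if the algorithm itself may serve as an expert. We therefore require the experts to be *blind*: their advice may depend on the instances seen so far, but not on any outcome. All learning must then be done by the loss update.

For the log loss with binary outcomes the answer is yes, since every strategy is a mixture of fixed guesses. For the square loss the evidence has pointed the other way. If $\mathcal F$ has metric entropy $\varepsilon^{-p}$ with $p<2$, then exponential weights on a net give additional loss of order $\ell^{p/(p+1)}$ [Vov06]. The better order $\ell^{p/(p+2)}$ was obtained by chaining, first through minimax arguments [RS14] and then through a hierarchy of gradient-based algorithms [GG15].

Our main result is that, for smooth exp-concave losses and comparators bounded away from 0 and 1, inequality (1) is complete up to a factor of order $\ln\ell$. For the square loss this factor cannot be improved. The upper bound assumes no convexity, parametrization or entropy condition on the class. It uses the given algorithm as a black box, and each expert consists of at most three runs of it on outcomes produced by coin flips. If the instances are known in advance, the logarithm can be removed from the minimax bound.

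The lower bound also bears on chaining itself. Sequential Rademacher complexity agrees with the sequential Dudley integral up to a factor of order $\ln^{3/2}\ell$ [RST15]. For Gaussian processes, majorizing measures close the corresponding gap completely [Tal87]. Block, Dagan and Rakhlin [BDR21] introduced sequential majorizing measures and obtained tight bounds under regularity assumptions on the class. We show that for general classes a gap of order $\ln\ell$ remains.

Several of our tools have earlier sources. Experts that simulate a learner on guessed labels appear in [BPS09]. Kakade and Ng [KN04] choose $u$ with its mean at the comparator, so that only a second-order term is paid. We arrange this for arbitrary classes by the randomized telescoping sums of [McL11, RG15]. The lower bound uses a device resembling fuzzy commitment [JW99].

In related work, relative entropy is combined with chaining in the statistical setting in [AB07, GM19], and Mourtada [Mou23] characterizes the minimax regret of Gaussian coding by metric quantities. The closest result in spirit is the near universality of mirror descent for convex problems [SST11].

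Sect. 2 describes the setting and Sect. 3 states the results. The upper bounds are proved in Sects. 4 and 5, and the lower bounds in Sects. 6 and 7.

## 2 The Setting and the Algorithm

Instances come from an arbitrary set $X$, and outcomes and predictions from $[0,1]$. The number of trials $\ell\ge2$ is known. We write $L_y(z)=L(y,z)$ and call the loss *regular* with constant $c$ if

1. $\exp(-L_y/c)$ is concave on $[0,1]$ for every $y$;
2. $L_y'(z)$ and $L_y''(z)$ exist and are continuous on $[0,1]\times(0,1)$;
3. $L_0'>0>L_1'$ on $(0,1)$.

The square loss is regular with $c=2$, and the relative entropy and Hellinger losses with $c=1$ [KW99].

A *blind expert* $g$ gives at trial $t$ advice $g_t\in[0,1]$ that is a function of $x_1,\dots,x_t$. A *pool* is a probability distribution $\pi$ on blind experts. For another distribution $u$, put $\mathrm{Loss}^{\rm avg}_u(S)=\mathrm E_{g\sim u}\mathrm{Loss}_g(S)$ and $d_{\rm re}(u,\pi)=\mathrm E_u\ln(du/d\pi)$.

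> Set $\pi_1=\pi$. For $t=1,\dots,\ell$:
> 1. Read $x_t$ and predict $\widehat y_t=\mathrm E_{g\sim\pi_t}\,g_t$.
> 2. Read $y_t$ and let $\pi_{t+1}(dg)\propto\exp(-L(y_t,g_t)/c)\,\pi_t(dg)$.

**Fig. 1.** The Weighted Average Algorithm with pool $\pi$

The best bound that (1) can give is

$$B_\pi(S)=\inf_u\big\{\mathrm{Loss}^{\rm avg}_u(S)+c\,d_{\rm re}(u,\pi)\big\}=-c\ln \mathrm E_\pi \exp(-\mathrm{Loss}_g(S)/c). \tag{2}$$

Both (1) and (2) are given for finite pools in [KW99, Sect. 5]. They rest only on Jensen's inequality and hold for arbitrary pools.

For a nonempty class $\mathcal F$ of functions on $X$, we compare

$$V_\ell(\mathcal F)=\inf_A\sup_{S,f}\big(\mathrm{Loss}_A(S)-\mathrm{Loss}_f(S)\big),\qquad W_\ell(\mathcal F)=\inf_\pi\sup_{S,f}\big(B_\pi(S)-\mathrm{Loss}_f(S)\big).$$

Here $A$ ranges over deterministic on-line algorithms; by convexity, randomization does not help. Inequality (1) gives $V_\ell\le W_\ell$.

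We fix $0<\kappa<1/2$ and write $I=[\kappa,1-\kappa]$. The letter $C$ denotes a constant that depends only on $L$, $c$ and $\kappa$, and may change from line to line. Once the instances are fixed, we identify predictors and experts with vectors in $\mathbf R^\ell$. The Euclidean norm is written $\|\cdot\|$.

## 3 Main Loss Bounds

The first theorem converts any bound that is uniform over the outcomes. The bound may depend on the comparator and on the instances.

**Theorem 1.** *Let $L$ be regular. For every deterministic algorithm $A$ and every $\ell$ there is a pool $\pi$ with the following property. Let $x_1,\dots,x_\ell$ be any instances, let $f\in I^\ell$, and suppose that $\mathrm{Loss}_A\le\mathrm{Loss}_f+R$ for all binary outcome sequences on these instances. Then there is a distribution $u$ such that, for all outcome sequences in $[0,1]^\ell$,*

$$\mathrm{Loss}^{\rm avg}_u(S)+c\,d_{\rm re}(u,\pi)\le\mathrm{Loss}_f(S)+C(R\ln\ell+1).$$

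*In particular, $W_\ell(\mathcal F)\le C(V_\ell(\mathcal F)\ln\ell+1)$ for every class $\mathcal F$ with values in $I$.*

We make no claim that the averages in Figure 1 can be computed efficiently for this pool.

Write $V(\mathcal F|\boldsymbol x)$ and $W(\mathcal F|\boldsymbol x)$ for our two quantities when the instance sequence $\boldsymbol x$ is fixed before the algorithm or pool is chosen.

**Theorem 2.** *Let $L$ be regular and let $\mathcal F$ have values in $I$. Then $W(\mathcal F|\boldsymbol x)\le C(V(\mathcal F|\boldsymbol x)+1)$ for every $\boldsymbol x$.*

When the instances arrive on-line, Theorem 1 is the best possible.

**Theorem 3.** *Let $L$ be the square loss and $c\ge2$. For all sufficiently large $\ell$ and all $1\le R\le\sqrt\ell$, there is a finite class $\mathcal F$ on a finite domain, with values in $[1/4,3/4]$, such that*

$$V_\ell(\mathcal F)\le CR\qquad\text{and}\qquad W_\ell(\mathcal F)\ge (R\ln\ell)/C .$$

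*Here $C$ is an absolute constant.*

Theorem 3 limits the bound (1). It does not exclude that the actual loss of the WAA is smaller than $B_\pi(S)$.

To state the consequence for chaining, let $\sigma_1,\dots,\sigma_\ell$ be independent uniform signs. A *tree* is a sequence whose $t$th term is a function of $\sigma_1,\dots,\sigma_{t-1}$. The sequential Rademacher complexity is

$$\mathrm{Rad}_\ell(\mathcal F)=\sup_{\boldsymbol x}\mathrm E\sup_{f\in\mathcal F}\sum_t\sigma_tf(x_t),$$

where $\boldsymbol x$ ranges over $X$-valued trees. For such a tree, define

$$M(\mathcal F,\boldsymbol x)=\inf_{\mu,\alpha}\ \sup_{f,\sigma}\left\{\alpha\sqrt\ell+\int_\alpha^{\sqrt\ell}\sqrt{\ln\frac1{\mu\{g:\|g(\sigma)-f(\boldsymbol x(\sigma))\|\le r\}}}\;dr\right\},$$

where $\mu$ is a distribution on real-valued trees and $0<\alpha\le\sqrt\ell$. Functionals of this form are used in [BDR21] to bound $\mathrm{Rad}_\ell$ from above.

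**Theorem 4.** *The class in Theorem 3 can be chosen so that $\mathrm{Rad}_\ell(\mathcal F)\le CR$, while $M(\mathcal F,\boldsymbol x)\ge(R\ln\ell)/C$ for some tree $\boldsymbol x$.*

## 4 The Upper Bound Proof

We first extract from $A$ approximations to $f$ at every level of accuracy, and then combine them into one nearly unbiased approximation. For $k\ge0$ let

$$h_k(e)=\min\{2^ke^2,|e|\}.$$

Given a pool $\pi'$, the instances and $f$, define

$$\mathrm{cost}_k(u)=\mathrm E_u\sum_th_k(g_t-f_t)+2^{-k}d_{\rm re}(u,\pi').$$

We write $[z]_b$ for the point of $[-b,b]$ nearest to $z$.

Let $D=L_0-L_1$ and $p(z)=L_0'(z)/D'(z)$. The convex function $(1-p(z))L_0+p(z)L_1$ has zero derivative at $z$. Thus $z$ is a best prediction for a binary outcome with mean $p(z)$. By compactness there is an $\eta\in(0,1/4)$ such that on $I$ we have $2\eta\le p\le1-2\eta$ and $D'\ge\eta$, and $p$ is $(1/\eta)$-Lipschitz.

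**Lemma 1.** *For every $A$ there is a pool $\pi'$ with advice in $I$ such that, for instances, $f$ and $R$ as in Theorem 1 and for every $k\ge0$, some distribution $u_k$ has $\mathrm{cost}_k(u_k)\le CR$.*

*Proof.* We first arrange that $A$ predicts in $I$. If $A$ proposes $z>1-\kappa$, predict $1-\kappa$ instead and report the outcome 0 to $A$. For either binary outcome, our additional loss on this trial is at most $L_0(z)-L_0(f_t)$, which is that of $A$ on the reported outcome. The case $z<\kappa$ is symmetric. The modified algorithm therefore satisfies the same bound $R$.

An expert of $\pi'$ is given by a uniformly random $\omega\in[0,1]^\ell$. It runs $A$ on the true instances and offers the prediction $g_t$ of $A$ as its advice. It then reports to $A$ the imaginary outcome $\tilde y_t=1$ if $\omega_t\le p(g_t)$, and $\tilde y_t=0$ otherwise.

Put $e_t=f_t-g_t$. We define $u_k$ trial by trial. Given the past, let $\tilde y_t=1$ with probability

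$$q_t=p(f_t)+\eta\,[2^ke_t]_1 ,$$

and draw $\omega_t$ uniformly from the subinterval that produces this value of $\tilde y_t$.

The conditional expectation of $L(\tilde y_t,g_t)-L(\tilde y_t,f_t)$ is an affine function of $q_t$. It is nonnegative at $q_t=p(f_t)$ and has slope $D(f_t)-D(g_t)$. Hence it is at least $\eta^2h_k(e_t)$. The bound for $A$ holds on every imaginary sequence, so

$$\mathrm E_{u_k}\sum_th_k(e_t)\le R/\eta^2. \tag{3}$$

Next, $|q_t-p(g_t)|\le(2/\eta)\min\{2^k|e_t|,1\}$, and the square of this minimum is at most $2^kh_k(e_t)$. The chain rule and the $\chi^2$ bound on relative entropy give

$$d_{\rm re}(u_k,\pi')\le\mathrm E_{u_k}\sum_t\frac{(q_t-p(g_t))^2}{p(g_t)(1-p(g_t))}\le\frac{4\cdot2^k}{\eta^3}\,\mathrm E_{u_k}\sum_th_k(e_t).$$

Together with (3), this proves the lemma. □

The relative entropy of $u_k$ may grow like $2^k$, so we use level $k$ only with probability about $2^{-k}$.

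**Lemma 2.** *Let $\pi'$ be a pool with advice in $I$, and let $n\ge0$ be an integer. There is a pool $\pi$ with the following property. For all instances, all $f\in I^\ell$ and all $u_0,\dots,u_n$, some $u$ satisfies, for all outcomes,*

$$\mathrm{Loss}^{\rm avg}_u(S)+c\,d_{\rm re}(u,\pi)\le\mathrm{Loss}_f(S)+C2^{-n}\ell+C\sum_{k=0}^n\mathrm{cost}_k(u_k).$$

*Proof.* An expert of $\pi$ consists of independent draws $g^0,\dots,g^n$ from $\pi'$ and an independent level $J$. We take $\Pr(J=k)=2^{-k}$ for $1\le k\le n$, and $\Pr(J=0)=2^{-n}$. The advice is $g_t^0$ if $J=0$, and otherwise

$$g_t=g_t^0+\big[2^J(g_t^J-g_t^{J-1})\big]_{\kappa/2}.$$

Under $u$, the level $J$ keeps its distribution. Given $J$, the $g^k$ are independent, with law $u_k$ for $k\in\{0,J-1,J\}$ and law $\pi'$ for the other $k$. Then

$$d_{\rm re}(u,\pi)\le2\sum_{k=0}^n2^{-k}d_{\rm re}(u_k,\pi'). \tag{4}$$

Fix $t$, and let $H_t=\sum_k\mathrm E_{u_k}h_k(g^k_t-f_t)$. Put $\Delta_k=g_t^k-g_t^{k-1}$ and $\xi_k=[2^k\Delta_k]_{\kappa/2}$, and let $\mathrm E_k$ be expectation under $u$ given $J=k$. Since $h_k(e+e')\le4h_k(e)+4h_k(e')$ and $h_k\le2h_{k-1}$,

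$$\sum_{k=1}^n\mathrm E_kh_k(\Delta_k)\le12H_t .$$

We also have

$$2^{-k}\xi_k^2\le h_k(\Delta_k),\qquad|2^{-k}\xi_k-\Delta_k|\le(2/\kappa)h_k(\Delta_k).$$

For the second inequality, the left side vanishes unless $2^k|\Delta_k|>\kappa/2$, and it never exceeds $|\Delta_k|$.

Now $\mathrm E_ug_t=\mathrm E_{u_0}g^0_t+\sum_k2^{-k}\mathrm E_k\xi_k$, while $\mathrm E_{u_0}g^0_t+\sum_k\mathrm E_k\Delta_k$ telescopes to $\mathrm E_{u_n}g_t^n$. We have $|e|\le h_n(e)+2^{-n}$, and $e^2=h_0(e)$ for $|e|\le1$. It follows that

$$|\mathrm E_ug_t-f_t|\le CH_t+2^{-n},\qquad\mathrm E_u(g_t-f_t)^2\le CH_t .$$

All advice lies in $[\kappa/2,1-\kappa/2]$, where $L_y'$ and $L_y''$ are bounded uniformly in $y$. Taylor's formula at $f_t$ therefore gives

$$\mathrm E_uL(y,g_t)\le L(y,f_t)+C(H_t+2^{-n})$$

for every $y$. Summing over $t$ and using (4) completes the proof. □

*Proof of Theorem 1.* Apply Lemma 2 with $n=\lceil\log_2\ell\rceil$ to the pool and the distributions of Lemma 1. □

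## 5 Bounds Based on Majorizing Measures

Lemma 2 shows that (1) is at least as strong as chaining.

**Lemma 3.** *Let $\pi'$ be a pool with advice in $I$, and let $0<\alpha\le\sqrt\ell$. There is a pool $\pi$ such that for all $S$ and all $f\in I^\ell$,*

$$B_\pi(S)\le\mathrm{Loss}_f(S)+C\alpha\sqrt\ell+C\int_\alpha^{\sqrt\ell}\lambda(r)\,dr,$$

*where $\lambda(r)=\sqrt{-\ln\pi'\{g:\|g-f\|\le r\}}$.*

*Proof.* Apply Lemma 2 with $2^n\le\sqrt\ell/\alpha<2^{n+1}$, so that $2^{-n}\ell\le2\alpha\sqrt\ell$. Let $r_i=2^i\alpha$. For each $k\le n$, take the smallest $i\ge1$ with $\lambda(r_i)\le2^kr_i$. It exists because $\lambda(r)=0$ for $r\ge\sqrt\ell$. Let $u_k$ be $\pi'$ conditioned on $\|g-f\|\le r_i$. Then $\mathrm{cost}_k(u_k)\le2^{k+1}r_i^2$.

The levels that choose $i=1$ cost at most $16\alpha\sqrt\ell$ in total. Those that choose a given $i\ge2$ satisfy $2^k<\lambda(r_{i-1})/r_{i-1}$, so together they cost at most $16r_{i-1}\lambda(r_{i-1})$. Finally, $\sum_{i\ge1}r_i\lambda(r_i)$ is at most twice the integral, since $\lambda$ is nonincreasing. □

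For Theorem 2 we use two published results. Let $G\subset\mathbf R^\ell$ be finite, and put $b(G)=\mathrm E\max_{f\in G}\sum_t\sigma_tf_t$.

- Bednorz and Latała [BL14] show that $G\subseteq G_1+G_2$, where the vectors of $G_1$ have $\ell_1$ norm at most $Cb(G)$ and the Gaussian width of $G_2$ is at most $Cb(G)$. We may take $G_2$ finite.
- Talagrand [Tal87] shows that some distribution $\mu$ makes $\int_0^\infty\sqrt{-\ln\mu\{g:\|g-f\|\le r\}}\,dr$ at most $C$ times the Gaussian width of $G_2$, for all $f\in G_2$.

Suppose $G\subseteq I^\ell$. Project $G_2$ and $\mu$ coordinatewise onto $I^\ell$, which increases no $\ell_1$ or Euclidean distance. Apply Lemma 3 with $\alpha=1/\sqrt\ell$ to the projected points. Since the loss is Lipschitz on $I$, we obtain a pool $\pi$ with

$$B_\pi(S)\le\min_{f\in G}\mathrm{Loss}_f(S)+C(b(G)+1). \tag{5}$$

*Proof of Theorem 2.* At the price of an additive constant, we may replace $\mathcal F\subseteq I^\ell$ by a finite subset that is 1-dense in the $\ell_1$ norm. Let $A$ have additional loss at most $R=V(\mathcal F|\boldsymbol x)+1$. Costs are nonnegative, so Lemma 1 shows that $V(\mathcal F|\boldsymbol x)\ge0$, and hence $R\ge1$.

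Let $\pi'$ and $C_0$ be the pool and the constant of Lemma 1. For $g\in I^\ell$ put

$$\mathcal F_g=\{f\in\mathcal F:\|f-g\|^2\le2C_0R\}.$$

For each $f$, the event $E=\{g:f\in\mathcal F_g\}$ has $u_0(E)\ge1/2$ by Markov's inequality. Since $d_{\rm re}(u_0,\pi')\ge u_0(E)\ln(1/\pi'(E))-\ln2$, we get

$$\pi'\{g:f\in\mathcal F_g\}\ge e^{-CR}. \tag{6}$$

Next we bound $b(\mathcal F_g)$ for nonempty $\mathcal F_g$. Draw the signs $\sigma_t$, and then independent binary outcomes with means $p(g_t)+\eta^2\sigma_t/D'(g_t)$. Unconditionally the outcomes are independent with means $p(g_t)$, so the expected loss of $A$ is at least that of $g$. Given the signs, $L'_{y_t}(g_t)$ has mean $-\eta^2\sigma_t$. Taylor's formula gives

$$\mathrm E[\mathrm{Loss}_g-\mathrm{Loss}_f\mid\sigma]\ge\eta^2\sum_t\sigma_t(f_t-g_t)-C\|f-g\|^2 .$$

Choosing the best $f\in\mathcal F_g$ for each $\sigma$ yields $R\ge\eta^2b(\mathcal F_g)-CR$. Thus $b(\mathcal F_g)\le CR$.

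The final pool draws $g$ from $\pi'$, and then an expert from the pool (5) for $\mathcal F_g$ (any expert, if $\mathcal F_g$ is empty). By (2), (5) and (6), it satisfies $B_\pi(S)\le\mathrm{Loss}_f(S)+CR$ for every $f\in\mathcal F$. □

## 6 A Class That Needs the Logarithm

Our predictors have components at $K$ scales, each worth about $R$ in loss. The fine components carry an encrypted description of coarse components that are still to come, and the instances disclose the keys with a delay. If the outcomes have correlated with a fine component, a learner can later decode the coarse ones from those outcomes. A blind expert sees only the keys, which are useless by themselves.

From now on $L$ is the square loss and $\kappa=1/4$. Choose $K$ so that $N=64^K$ satisfies $2N\le\ell<128N$, and let $m=16^K$. We assume throughout that $K$ exceeds a suitable absolute constant.

**Nodes.** A *node* of depth $j\in\{0,\dots,K-1\}$ is a dyadic subinterval of $\{1,\dots,N\}$ of length $2^{-j}N$. For such a node $Q$, put $\beta_Q=2^{-j}$ and $m_Q=2^jm$.

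Cut the right half of $Q$ into $m_Q$ blocks of length $b_j=4^{K-j}/2$. Let $\phi_{Q,k}\in\mathbf R^N$ equal $b_j^{-1/2}$ on the first half of block $k$, equal $-b_j^{-1/2}$ on its second half, and vanish elsewhere. These are distinct Haar functions, so they are orthonormal.

**Keys and words.** Each node has a *key* $s_Q\in\{\pm1\}^{m_Q}$, and $s$ denotes the collection of all keys. It has fewer than $N/3$ bits. For nodes $Q\subsetneq P$ we fix a *table* $T_{P,Q}:\{\pm1\}^{m_P}\to\{\pm1\}^{m_Q}$. With $\odot$ denoting the coordinatewise product, the *word* of $Q$ is

$$w_Q=s_Q\odot\bigodot_{P\supsetneq Q}T_{P,Q}(s_P).$$

Write $\bar s_P=(s_{P'})_{P'\supseteq P}$. This tuple has fewer than $2m_P$ bits and determines $w_P$. For $Q\subsetneq P$, its contribution to $w_Q$ is

$$\chi_{P,Q}(\bar s_P)=\bigodot_{P'\supseteq P}T_{P',Q}(s_{P'}).$$

In Appendix A we show that the tables can be chosen with two properties.

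- **(T1)** For every node $P$, all vectors $a_Q$ with $\sum_{Q\subsetneq P}\|a_Q\|^2\le1$, and all $r\ge0$, a uniform $s_P$ satisfies
$$\Pr\Big(\sum_{Q\subsetneq P}a_Q\cdot T_{P,Q}(s_P)>r\Big)\le e^{-r^2/2}+2^{-m_P/4}.$$
- **(T2)** For $Q\subsetneq P$ and distinct tuples $\bar s,\bar s'$, we have $\chi_{P,Q}(\bar s)\cdot\chi_{P,Q}(\bar s')\le3\sqrt{m_Pm_Q}$.

**The class.** An instance is either a blank $\bot$, or a *position* $i\le N$ together with a list of keys for all nodes that end before $i$. Let $x_i^s$ be the instance at position $i$ whose list agrees with $s$. The class $\mathcal F$ has one predictor for each $s$, given by

$$f_s(x_i^s)=\frac12+R\sum_Q\frac{\beta_Q}{m_Q}\sum_kw_{Q,k}\,\phi_{Q,k}(i),$$

and by $f_s=1/2$ on all other instances. On the right half of $Q$, the term of $Q$ has absolute value

$$\alpha_Q=R\sqrt{2\beta_Q/(m_QN)}. \tag{7}$$

Since $R\le\sqrt{128N}$, summing over the depths gives $|f_s-1/2|\le32/\sqrt m\le1/4$.

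Let $\varepsilon=1/16$ and

$$y_i^s=\frac12+\varepsilon\sum_{Q,k}w_{Q,k}\,\phi_{Q,k}(i).$$

These outcomes lie in $[0,1]$, because $\sum_jb_j^{-1/2}\le\sqrt2$. Let $S^s$ consist of the pairs $(x_i^s,y_i^s)$ for $i=1,\dots,N$, followed by $\ell-N$ copies of $(\bot,1/2)$.

**Lemma 4.** *For every pool $\pi$ there is an $s$ with $B_\pi(S^s)\ge\mathrm{Loss}_{f_s}(S^s)+KR/32$.*

*Proof.* The constant prediction $1/2$ has loss $\Lambda=\varepsilon^2\sum_Qm_Q$ on every $S^s$. There are $4^jm$ basis functions at depth $j$, and $R\le\varepsilon m$. Hence

$$\mathrm{Loss}_{f_s}(S^s)=\Lambda-\sum_{j<K}\Big(2\varepsilon R-\frac{R^2}{4^jm}\Big)\le\Lambda-\varepsilon KR. \tag{8}$$

Fix a blind expert $g$, and draw $s$ uniformly. Let $g_Q\in\mathbf R^{m_Q}$ list the inner products of $(g_i-1/2)_{i\le N}$ with the functions $\phi_{Q,k}$. Put

$$Z_P=\sum_{Q\subseteq P}\big(2\varepsilon\,w_Q\cdot g_Q-\|g_Q\|^2\big).$$

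Bessel's inequality gives $\mathrm{Loss}_g(S^s)\ge\Lambda-Z_{\rm root}$.

Since $g$ is blind, $g_Q$ depends only on keys of nodes that end before the last position of $Q$. The word $w_Q$ depends only on keys of nodes containing $Q$.

Let $\tau_P=m_P/128$ and $\psi_P(z)=z^++\min\{z^+,\tau_P\}$. We claim that, for any fixed values of the keys of nodes not contained in $P$,

$$\mathrm E\exp\psi_P(Z_P)\le2. \tag{9}$$

We prove this by induction from the deepest nodes, treating small and large values of $Z_P$ separately.

First fix every key except $s_P$. This fixes $g_Q$ for all $Q\subseteq P$. Let $\rho^2=\sum_{Q\subseteq P}\|g_Q\|^2$. Then

$$Z_P=2\varepsilon\rho(Y_1+Y_2)-\rho^2\le\varepsilon^2\big((Y_1+Y_2)^+\big)^2,$$

where $Y_1$ is a linear form in $s_P$ of norm at most 1, and $Y_2$ has the form in (T1). Hoeffding's inequality and (T1) give $\Pr(Z_P>z)\le2e^{-32z}+2^{-m_P/4}$ for $z\ge0$. Since $\psi_P(z)\le2z^+$, the event $Z_P\le3\tau_P$ contributes to (9) at most

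$$1+\int_0^{3\tau_P}2e^{2z}\Pr(Z_P>z)\,dz\le1+\frac4{30}+e^{6\tau_P}2^{-m_P/4}\le\frac32 .$$

Now suppose $Z_P>3\tau_P$. The term $Q=P$ in $Z_P$ is at most $\varepsilon^2m_P=\tau_P/2$. So $P$ has a left child $P'$ and a right child $P''$, and

$$Z_{P'}^++Z_{P''}^+\ge Z_P-\tau_P/2>2\tau_P=\tau_{P'}=\tau_{P''}.$$

It follows that

$$\psi_{P'}(Z_{P'})+\psi_{P''}(Z_{P''})\ge Z_P+3\tau_P/2=\psi_P(Z_P)+\tau_P/2 .$$

The variable $Z_{P'}$ does not depend on keys of nodes contained in $P''$. We can therefore apply the induction hypothesis first to the keys inside $P''$, and then to those inside $P'$. The event $Z_P>3\tau_P$ thus contributes at most $4e^{-\tau_P/2}\le1/2$. This proves (9).

By (9) and Jensen's inequality, $\mathrm E_s\exp(Z_{\rm root}/c)\le2^{1/c}$ for every blind expert. Averaging over $\pi$, we find an $s$ with $\mathrm E_\pi\exp(Z_{\rm root}/c)\le2^{1/c}$. By (2), this $s$ has $B_\pi(S^s)\ge\Lambda-\ln2$. The lemma now follows from (8) and $R\ge1$. □

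## 7 Learning the Class from the Outcomes

It remains to show that the class is easy for a learner that sees the outcomes. The adversary may repeat instances, reorder them, and present conflicting lists of keys.

**Lemma 5.** *The class of Sect. 6 has $\mathrm{Rad}_\ell(\mathcal F)\le CR$.*

*Proof.* Fix an instance tree. Call the nodes of depth $K-1$ *leaves*.

**Schedules.** A *schedule* assigns to each leaf a time in $\{1,\dots,\ell,\infty\}$. It *accepts* trial $t$ if the position of $x_t$ lies in a leaf with assigned time $t'\le t$, and $x_t$ and $x_{t'}$ carry the same list of keys. For a fixed schedule, acceptance of trial $t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$.

For every $s$ and every sign sequence, some schedule accepts exactly the trials whose instances have the form $x^s_i$. Indeed, assign to each leaf the first such trial with position in that leaf.

Put $\Gamma=4^K$. The number of schedules, even after multiplication by $2^K(\ell+1)$, is at most $e^\Gamma$.

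Given a schedule, say that a trial *counts for* $Q$ if it is accepted and its position $i_t$ lies in the right half of $Q$. Let $N_Q$ be the number of these trials, and define $z_Q\in\mathbf R^{m_Q}$ by

$$z_{Q,k}=\sum_{t\text{ counts for }Q}\sigma_t\,\mathrm{sgn}\,\phi_{Q,k}(i_t).$$

For the schedule belonging to $s$,

$$\sum_t\sigma_t\big(f_s(x_t)-1/2\big)=\sum_Q\alpha_Q\,w_Q\cdot z_Q. \tag{10}$$

**Candidates.** Let $Q$ lie in the left half of $P$, at depth $d\ge1$ below $P$. Suppose some trial counts for $P$, and let $t_P$ be the first. Split $z_Q=z_Q^-+z_Q^+$ into the contributions of the trials before $t_P$ and the rest. Let $N_Q^-$ count the former.

The instance at time $t_P$ lists keys for all nodes in the left half of $P$. From them we form the mask

$$o=s_Q\odot\bigodot_{Q\subsetneq P'\subsetneq P}T_{P',Q}(s_{P'}).$$

For the schedule belonging to $s$, we have $w_Q=o\odot\chi_{P,Q}(\bar s_P)$. Call a tuple $\bar s$ a *candidate* for $(P,Q)$ if

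$$\big(o\odot\chi_{P,Q}(\bar s)\big)\cdot z_Q^->9\cdot2^{-d/16}\sqrt{m_QN_Q^-}. \tag{11}$$

The mask and the set of candidates are determined before the sign at time $t_P$ is drawn.

**Three concentration bounds.** Let $\mathcal P$ be a finite family of trees with values in $\{0,\pm1\}$. Use the supermartingale $\exp(\lambda\sum\sigma_tp_t-\lambda^2\sum p_t^2/2)$, with a union bound over $\mathcal P$ and over the possible values of $\sum p_t^2$. With probability at least $1-\ell e^{-\Gamma}$,

$$\sum_t\sigma_tp_t\le\Big(2(\ln|\mathcal P|+\Gamma)\sum_tp_t^2\Big)^{1/2}\quad\text{for all }p\in\mathcal P.$$

We apply this to trees that equal $\xi_k\,\mathrm{sgn}\,\phi_{Q,k}(i_t)$ on the relevant trials in block $k$ and vanish otherwise. The vector $\xi$ must be known by the time it is first used. This gives the following statements, simultaneously for all schedules.

(a) Let $Q$ be any node and $0\le d<K$. Restrict $z_Q$ and $N_Q$ to the trials before any given time. Then the $\ell_1$ norm of $z_Q$ on any set of at most $2^{-d/4}m_Q$ coordinates is at most $3\cdot2^{-d/16}\sqrt{m_QN_Q}$.

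Here $\xi$ ranges over the vectors in $\{0,\pm1\}^{m_Q}$ with at most $\theta m_Q$ nonzero entries, where $\theta=2^{-d/4}$. There are at most $(2e/\theta)^{\theta m_Q}\le\exp(2\sqrt\theta\,m_Q)$ of them, and $\Gamma\le\sqrt\theta\,m_Q$.

(b) For $P$ and $Q$ as above, every tuple $\bar s$ satisfies
$$(o\odot\chi_{P,Q}(\bar s))\cdot z_Q^+\le3\sqrt{m_PN_Q}=3\cdot2^{-d/2}\sqrt{m_QN_Q}.$$

Here there are at most $4^{m_P}$ tuples, $\Gamma\le m_P$, and the mask is known from time $t_P$ on.

(c) For $P$ and $Q$ as above, each of the first $2^K$ candidates $\bar s$, in lexicographic order, satisfies
$$w_P(\bar s)\cdot z_P\le2\sqrt{\Gamma N_P}\le2^{1-K}\sqrt{m_PN_P}.$$

Here a tree is specified by the schedule and the rank of the candidate, and no trial counts for $P$ before $t_P$.

We have used at most $3K2^K$ families, so (a)–(c) hold with probability at least $1-1/\ell$. The exceptional event contributes at most $1/4$ to the expectation. From now on assume (a)–(c).

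**There are few candidates.** This step is a variant of the Johnson bound from coding theory. Suppose $(P,Q)$ had $2^K$ candidates, and let $\bar w$ be the average of their vectors $o\odot\chi_{P,Q}(\bar s)$. By (T2),

$$\|\bar w\|^2\le2^{-K}m_Q+3\cdot2^{-d/2}m_Q\le4\cdot2^{-d/2}m_Q .$$

So at most $2^{-d/4}m_Q$ coordinates of $\bar w$ exceed $2\cdot2^{-d/8}$ in absolute value, and none exceeds 1. Apply (a) to these coordinates, and (a) with $d=0$ to the others. We get

$$\bar w\cdot z_Q^-\le\big(3\cdot2^{-d/16}+6\cdot2^{-d/8}\big)\sqrt{m_QN_Q^-},$$

which contradicts (11). Hence (c) covers all candidates.

**Summing over the nodes.** Fix $s$ and its schedule. Put $\theta_Q=w_Q\cdot z_Q/\sqrt{m_QN_Q}$, with $\theta_Q=0$ if $N_Q=0$. By (a), $\theta_Q\le3$. Call $P$ *live* if $\theta_P>2^{1-K}$.

If $P$ is live, then by (c) the true tuple $\bar s_P$ is not a candidate for any $Q$ in the left half of $P$. By (11) and (b), such a node $Q$ at depth $d$ below $P$ has $\theta_Q\le12\cdot2^{-d/16}$.

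Let $d(Q)$ be the largest depth difference between $Q$ and a live node that has $Q$ in its left half, with $d(Q)=0$ if there is none. We have shown that

$$\theta_Q\le12\cdot2^{-d(Q)/16}. \tag{12}$$

Let $\nu_Q$ be the number of accepted trials with position in $Q$, divided by $N$. Then $\nu_{\rm root}\le128$. By (7), the sum (10) is at most $\sqrt2R\sum_Q\theta_Q^+\sqrt{\beta_Q\nu_Q}$. At each depth, $\sum_Q\sqrt{\beta_Q\nu_Q}\le\sqrt{128}$ by Cauchy–Schwarz. So the nodes that are not live contribute at most $CK2^{-K}R$.

Suppose $\mathcal U$ is a set of nodes none of which lies in the left half of another. Then for every node $P$,

$$\sum_{Q\in\mathcal U,\ Q\subseteq P}\sqrt{\beta_Q\nu_Q}\le4\sqrt{\beta_P\nu_P}. \tag{13}$$

This follows by induction from the leaves. If $P\notin\mathcal U$, apply Cauchy–Schwarz to its two children. If $P\in\mathcal U$, only $P$ and its right child contribute, and $1+4/\sqrt2<4$.

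Divide the live nodes with $d(Q)=d$ into $d+1$ sets according to their depth modulo $d+1$. Each set satisfies the hypothesis of (13), since a member lying in the left half of another would have $d(Q)\ge d+1$. By (12) and (13), the live nodes contribute at most

$$CR\sum_{d\ge0}(d+1)2^{-d/16}\le CR. \qquad\square$$

*Proof of Theorem 3.* Lemma 4 gives the lower bound on $W_\ell$. For the upper bound we recall the standard argument that $V_\ell\le2\,\mathrm{Rad}_\ell$ (see [RSS12]).

Let $F(x)=(f(x)-1/2)_{f\in\mathcal F}$. For $a\in\mathbf R^{\mathcal F}$, define

$$\Phi_\ell(a)=\max_fa_f,\qquad\Phi_{t-1}(a)=\max_x\mathrm E\,\Phi_t(a+\sigma_tF(x)).$$

These functions are convex and 1-Lipschitz in the maximum norm, and $\Phi_0(0)=\mathrm{Rad}_\ell(\mathcal F)$. Starting from $a_0=0$, predict

$$\widehat y_t=\tfrac12+\tfrac12\big(\Phi_t(a_{t-1}+F(x_t))-\Phi_t(a_{t-1}-F(x_t))\big),$$

which lies in $[1/4,3/4]$. Then put $r_t=y_t-\widehat y_t$ and $a_t=a_{t-1}+r_tF(x_t)$.

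Since $|r_t|\le1$, convexity gives $\Phi_t(a_t)\le\Phi_{t-1}(a_{t-1})+r_t(\widehat y_t-1/2)$. Summing over $t$, we get $\sum_tr_t(f(x_t)-\widehat y_t)\le\mathrm{Rad}_\ell(\mathcal F)$ for every $f$. The additional square loss is at most twice this sum, and Lemma 5 completes the proof. □

*Proof of Theorem 4.* The first claim is Lemma 5. For the second, let the tree visit the positions $1,\dots,N$ in order. Before each position it shows one blank for every key bit about to be listed for the first time, and it reads those bits from the signs of the blank trials. It ends with further blanks. This fits into $\ell$ trials because $s$ has fewer than $N/3$ bits.

For each $s$, consider the path whose key-reading signs agree with $s$ and whose other signs are $+1$. The part of this path before position $i$ is determined by $x_i^s$. A real-valued tree, evaluated along these paths and projected onto $I$, therefore gives a blind expert for the sequences $S^s$. On blanks we let this expert advise $1/2$. Its distance from $f_s$ is at most the distance of the tree from $f_s$ along the path.

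In this way any $\mu$ gives a pool $\pi'$. For any $\alpha$, Lemma 3 yields a pool $\pi$ such that, for every $s$, the difference $B_\pi(S^s)-\mathrm{Loss}_{f_s}(S^s)$ is at most $C$ times the supremum in the definition of $M$. Lemma 4 now gives $C\,M(\mathcal F,\boldsymbol x)\ge KR/32$. □

## A Existence of the Tables

Choose all table entries independently and uniformly.

For (T1), fix a node $P$ that is not a leaf. As $s_P$ varies, the concatenated vectors $(T_{P,Q}(s_P))_{Q\subsetneq P}$ form $n=2^{m_P}$ independent uniform points of a cube of dimension less than $N$. Halfspaces in this dimension have VC dimension at most $N$.

By the Vapnik–Chervonenkis inequality and Sauer's lemma [DGL96, Chaps. 12–13], the probability that some halfspace has empirical measure more than $\delta$ from its true measure is at most $8(n+1)^Ne^{-n\delta^2/32}$. For $\delta=2^{-m_P/4}$, the sum of these bounds over all $P$ tends to zero with $K$. By Hoeffding's inequality, the true measure of the halfspace in (T1) is at most $e^{-r^2/2}$.

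For (T2), if $\bar s\ne\bar s'$, then $\chi_{P,Q}(\bar s)\odot\chi_{P,Q}(\bar s')$ is uniform on $\{\pm1\}^{m_Q}$. The required inequality therefore fails with probability at most $e^{-9m_P/2}$. There are at most $16^{m_P}$ pairs of tuples and at most $4^K$ pairs of nodes, so the total failure probability also tends to zero.

Hence, for large $K$, some choice of tables has both properties.
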